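# CIRCULANT LINEAR COMPLEMENTARITY AND THE DEGREE MODULO p

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given a real $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem asks for vectors $x,y$ with

$$x-My=q,\qquad x\ge 0,\quad y\ge 0,\qquad x_iy_i=0\ \text{ for all } i. \tag{1}$$

To solve it is to invert the piecewise linear map $P_M(z)=z^+-Mz^-$ (see [E-S]). One calls $M$ a *Q-matrix* if (1) is solvable for every $q$, and an *$R_0$-matrix* if the only solution for $q=0$ is zero.

Howe [H] observed that for an $R_0$-matrix the map $P_M$ has a degree, that a non-zero degree makes $M$ a Q-matrix, and that the degree can be exponentially large. He also found that the conditions which guarantee the success of the known algorithms force the degree to be 1. His last question was whether problems of higher degree arise naturally, and what can be done about them.

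The degree has since become a standard tool (see [C-P-S], [Mo]). Lemke's algorithm is now understood through the complexity class PPAD, which consists of the search problems solved by following a directed path ([T], [P], [A-V]). Here we take up Howe's question. We give a natural class of solvable problems which includes maps of exponentially large degree, give a pivoting method for it, and determine its complexity exactly.

A matrix is *circulant* if its entry $M_{ij}$ depends only on $i-j$ modulo $n$.

**Theorem 1.1.** *Let $p$ be a prime, and let $M$ be a circulant $R_0$-matrix whose order is a power of $p$. Then $M$ is a Q-matrix if and only if its row sum is positive. In that case $\deg P_M\equiv 1 \pmod p$.*

No symmetry is required of $q$. The proof is a short count of orbits, of a kind familiar in equivariant topology. Our main result is that this count cannot be bypassed: every search problem which is solvable by counting modulo $p$ reduces to this one.

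Such problems form Papadimitriou's class PPA-$p$ [P], which contains PPAD and is called PPA when $p=2$. We use the following problem, which Hollender [Ho] proved complete for PPA-$p$ (see also [F-H-S-Z]).

> IMBALANCE-MOD-$p$. A directed graph on a set of bit strings is given by Boolean circuits which list the successors and predecessors of each vertex. An edge is present when both its ends list it. Given a vertex whose *imbalance* (out-degree minus in-degree) is not divisible by $p$, find another.

**Theorem 1.2.** *Fix a prime $p$. The following problem is PPA-$p$-complete. Given a rational circulant matrix $M$, of order a power of $p$ and with positive row sum, and a rational vector $q$, find either a solution of (1) or a non-zero solution of (1) with $q$ replaced by $0$. It remains PPA-$p$-hard when $M$ is promised to be an $R_0$-matrix.*

Thus one problem, whose data are two vectors, is complete for PPA in the orders $2^k$, for PPA-3 in the orders $3^k$, and so on.

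For block matrices we can treat every order of cyclic symmetry. Call $M$ *$m$-circulant* if it is an $m\times m$ array of square blocks $M_{g-h}$, with $g,h\in\mathbb Z_m$. Its *block sum* $\bar M=\sum_g M_g$ describes its action on symmetric vectors. Let $\mathcal C_m$ be the class of $m$-circulant $R_0$-matrices for which $\bar M$ is strictly semimonotone. This means that each non-zero $u\ge0$ has $u_i(\bar Mu)_i>0$ for some $i$.

**Theorem 1.3.** *Fix $m\ge2$. In the complexity statements, the data are rational and membership of $M$ in $\mathcal C_m$ is promised.*

*a) If $m$ is a power of the prime $p$, every $M\in\mathcal C_m$ is a Q-matrix, and solving (1) for these matrices is PPA-$p$-complete.*

*b) If $m$ is not a prime power, deciding whether (1) has a solution for $M\in\mathcal C_m$ is NP-complete.*

The closest earlier results concern other problems. Consensus halving is PPA-complete [F-G]. A form of the Chevalley–Warning theorem is PPA-$p$-complete [G-K-S-Z], as are theorems of Borsuk–Ulam type for maps given by circuits [F-H-S-Z]. Prescribing the index of a Nash equilibrium leads to a different class, PPADS [K-P-P-Y]. To my knowledge, no class of matrices was known for which (1) is complete for PPA or for any PPA-$p$.

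Section 2 proves the congruence and gives the pivoting method. Sections 3 and 4 turn an instance of IMBALANCE-MOD-$p$ into a planar vector field, and the field into a piecewise linear circuit. Section 5, the core of the paper, realizes the field by a single circulant matrix. Section 6 treats orders which are not prime powers. Section 7 discusses algorithms and lists some questions.

## 2. Symmetry and the Degree

We need the following facts from [H, Section 4]. The $R_0$-matrices form an open set, on which the degree is locally constant. A non-zero degree implies the Q-property. At a regular value $q$, the degree is the sum of the indices of the solutions. The index of a solution is the sign of the principal minor of $M$ on the support of $y$.

In this section $M$ commutes with a permutation $\pi$ of the coordinates whose order is a power of $p$, and we assume:

(S) There is no non-zero $\pi$-invariant $y\ge0$ with $(My)_i<0$ whenever $y_i>0$.

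With $\pi$ the cyclic shift, (S) holds for circulants of positive row sum. With $\pi$ the shift of blocks, it holds for the matrices of Theorem 1.3a).

We use a perturbation which preserves the symmetry. For a set $\alpha$ of indices, let $B_\alpha$ have $i$-th column $-(M+\epsilon I)e_i$ if $i\in\alpha$, and $e_i$ otherwise. Let $\mathbf 1$ be the vector of ones. As $\epsilon\to\infty$, the matrix $B_\alpha$ is invertible, and each coordinate of $B_\alpha^{-1}\mathbf 1$ is asymptotic to $-1/\epsilon$ or to $1$. So the determinant and these coordinates are non-zero rational functions of $\epsilon$, and none of them vanishes for small $\epsilon>0$. For such $\epsilon$, put

$$\operatorname{ind}\alpha=\operatorname{sign}\det(M+\epsilon I)_{\alpha\alpha},\qquad \mathcal A=\{\alpha: B_\alpha^{-1}\mathbf 1>0\}.$$

**Proposition 2.1.** *The set $\mathcal A\setminus\{\emptyset\}$ is a union of $\pi$-orbits, each of size divisible by $p$ and of constant index. If $M$ is an $R_0$-matrix, then $\deg P_M\equiv1\pmod p$.*

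*Proof.* The permutation $\pi$ preserves $\mathcal A$ and the index. Suppose it fixes a non-empty $\alpha\in\mathcal A$. The corresponding $y$ is then invariant, and $(My)_i=-1-\epsilon y_i<0$ for $i\in\alpha$, contrary to (S). This proves the first assertion.

For the second, $\mathbf 1$ is a regular value of $P_{M+\epsilon I}$. The degree is therefore $\sum_{\alpha\in\mathcal A}\operatorname{ind}\alpha$, and the empty set contributes 1. ∎

*Proof of Theorem 1.1.* If the row sum is positive, apply Proposition 2.1. Otherwise the column sums of $M$ are non-positive as well, and $My-\mathbf 1$ has negative coordinate sum for every $y\ge0$. ∎

**Example 2.2.** Let $J$ be the matrix of ones and let $M=J-(h+\frac12)I$, where $h$ is an integer with $0\le h<n$. This circulant has positive row sum and non-zero principal minors. For $q=\mathbf 1$, a set of size $j$ supports a solution exactly when $j\le h$, and the index is then $(-1)^j$. Hence

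$$\deg P_M=(-1)^h\binom{n-1}{h}.$$

The case $h=1$ is, up to a scalar, Howe's matrix $M_{n,n}$. For matrices of high degree see also [Mo].

**Proposition 2.3.** *For rational $M,q$ and a given $\pi$ as above, the problem of finding a non-zero solution of*

$$x-My=\tau q,\qquad x,y,\tau\ge0,\qquad x_iy_i=0 \tag{2}$$

*reduces in polynomial time to IMBALANCE-MOD-$p$, with in-degrees and out-degrees at most $p$.*

*Proof.* Put $q(t)=(1-t)\mathbf 1+t\,(q+(\delta,\delta^2,\dots,\delta^n))$, where $0<\delta\ll\epsilon\ll1$. We treat $\epsilon$ and $\delta$ symbolically. Every comparison below asks for the sign of a polynomial of degree $O(n)$ in these two variables, and takes polynomial time.

No coordinate of $B_\alpha^{-1}q(t)$ vanishes at $t=0$ or $t=1$. No two vanish at the same $t$: this would make a certain polynomial in $\delta$ vanish, and that polynomial is non-zero because the rows of $B_\alpha^{-1}$ are independent. So

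$$I_\alpha=\{t\in[0,1]:B_\alpha^{-1}q(t)\ge0\}$$

is empty or an interval of positive length. Orient it upward if $\operatorname{ind}\alpha=1$, and downward otherwise.

At an end of $I_\alpha$ inside $(0,1)$, exactly one coordinate $i$ vanishes. The same point is an end of $I_{\alpha'}$, where $\alpha'=\alpha\triangle\{i\}$. By Cramer's rule, the two $i$-th coordinates have the same numerator, with denominators $\det B_\alpha$ and $\det B_{\alpha'}$. The sign of $\det B_\alpha$ is $(-1)^{|\alpha|}\operatorname{ind}\alpha$. So the two intervals lie on opposite sides of the point if the indices agree, and on the same side if they differ. In either case one interval finishes where the other begins. Join $\alpha$ and $\alpha'$ by an edge directed accordingly. This is the usual orientation of [E-S] and [T].

Next list each orbit in $\mathcal A\setminus\{\emptyset\}$ lexicographically, and cut it into groups of $p$. For each group add a new vertex, with edges to its members if their index is $1$, and from its members otherwise. The new vertices have imbalance $\pm p$. A set $\alpha\ne\emptyset$ has imbalance $0$ unless $1\in I_\alpha$. If $1\in I_\emptyset$ we use $\alpha=\emptyset$ below. Otherwise $\emptyset$ has imbalance 1, and a solution of IMBALANCE-MOD-$p$ gives an $\alpha$ with $1\in I_\alpha$.

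Normalize the corresponding triple $(x,y,1)$ to have coordinate sum 1, and let $\delta$ and then $\epsilon$ tend to $0$. A limit point solves (2), with $x=0$ on $\alpha$ and $y=0$ off $\alpha$. Linear programming finds such a solution. ∎

This proves the existence and membership statements of Theorems 1.2 and 1.3a).

## 3. A Vector Field on the Cylinder

Fix an instance $\mathcal I$ of IMBALANCE-MOD-$p$. Our matrix will have order $n=p^k$, and $n$ must be much larger than the circuit which the matrix contains. We therefore first turn a count modulo $p$ into a count modulo $p^k$, at a cost polynomial in $k$. Products are used similarly in [Ho] and [G-K-S-Z].

An *$n$-fold matching* consists of the following data.

* A positive integer $L$, and a function $\chi:\{0,\dots,L-1\}\to\{0,\pm1\}$ with $\chi(0)=1$. When $\chi(i)\ne0$, the integers $tL+i$ with $0\le t<n$ are called *tokens* of sign $\chi(i)$, and they form the $i$-th *packet*.
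* An involution $\iota$ of the tokens, which fixes $0$ and reverses the sign of every token that it moves.

A fixed token other than $0$ is called *loose*.

**Lemma 3.1.** *For each $k\ge1$ there is a $p^k$-fold matching in which every loose token yields a solution of $\mathcal I$. The number $\log L$, and the time needed to evaluate $\chi$ and $\iota$ and to recover the solution, are polynomial in $|\mathcal I|+k$.*

*Proof.* Let $k=1$. Replace every edge by $c$ parallel edges, with $0<c<p$ chosen so that the given vertex has imbalance $-1$ modulo $p$. Attach one extra outgoing half-edge to that vertex.

At each vertex, put the outgoing half-edges into positive packets of size $p$, and the incoming ones into negative packets. Complete the last packet of each sign with fewer than $p$ dummies. Let $\iota$ exchange the two halves of each edge. If a vertex has equally many dummies of the two signs, let $\iota$ pair them off. If not, leave its dummies fixed; such a vertex solves $\mathcal I$. Number the packets by vertex, sign and serial number, with $\chi=0$ on unused numbers, and arrange that the extra half-edge is token $0$.

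For general $k$, take $k$-tuples of tokens, with the product of the signs. The packets are $k$-tuples of packets, and have $p^k$ members. Apply the old involution to the first non-zero entry of a tuple. That entry stays non-zero, so this defines an involution. A fixed tuple other than $(0,\dots,0)$ contains a loose token. ∎

We now draw the matching as a vector field, as is done for the planar Borsuk–Ulam problem in [F-H-S-Z]. The exact form of the field near the center will matter.

**Lemma 3.2.** *There is a map $v=(v_1,v_2):\mathbb R\times(\mathbb R/n\mathbb Z)\to[-1,1]^2$, with Lipschitz constant $O(L)$ and computable in time polynomial in $|\mathcal I|+k$ and the length of its rational argument, with these properties.*

*a) If $r\le1$, then $v(r,0)=(1,0)$, and at each point $(r,\theta)$ either $v_1=-1$ or $\theta+v_2=0$.*

*b) If $r\ge nL+1$, then $v(r,\theta)$ depends only on $\theta$ modulo 1, and $\|v\|_\infty\ge 1/(16L)$.*

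*c) If $\|v(r,\theta)\|_\infty<1/(16L)$, then the integer nearest to $L\theta$, taken modulo $nL$, is a loose token.*

*Proof.* Consider the grid with vertices $(i,j/L)$, for integers $i,j$. We define a flow on its edges. Send one unit outward, in the direction of increasing $r$, along the whole line $\theta=0$. For a token $j\ne0$, put $r_j=1+\min(j,\iota(j))$. Send one unit along the ray $\theta=j/L$, $r\ge r_j$, outward if $j$ is positive and inward if it is negative. For each matched pair, send one unit along the circle $r=r_j$ from the negative token to the positive one, by the arc which avoids $\theta=0$.

The circle $r=i$ can carry only the arc of token $i-1$. So the flow on an edge is $0$ or $\pm1$, and is easily computed. It is conserved except at the vertices $(r_j,j/L)$ with $j$ loose.

Tile the cylinder by rectangles of size $1\times(1/L)$ centered at the vertices. On their sides define $\psi$, with values in $\mathbb R/\mathbb Z$, to be $0$ at the corners and to change linearly along each side by the flow across it. Choose the orientation so that crossing an outward unit flow with $\theta$ increasing raises $\psi$ by 1. If the flow is conserved at the center of a rectangle, $\psi$ lifts to a real function on its boundary. Extend it bilinearly to the inside.

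Let $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ be the polygon with

$$\gamma(0)=(-1,0),\quad \gamma(\tfrac14)=(-1,\tfrac1{4L}),\quad \gamma(\tfrac12)=(1,0),\quad \gamma(\tfrac34)=(-1,-\tfrac1{4L}).$$

Then $\|\gamma\|_\infty\ge1/(16L)$. Put $v=\gamma\circ\psi$ wherever $\psi$ is defined. In each remaining rectangle put $v=0$ at the center, and interpolate linearly along rays to the boundary.

Property c) is now clear. For $r\ge nL+1$ only the rays are present, and their pattern has period 1, which gives b). For $r\le1$ only the line $\theta=0$ carries flow. There $\psi=L\theta+\frac12$ for $|\theta|\le1/(2L)$, and $\psi=0$ elsewhere. Thus $v_2=-\theta$ for $|\theta|\le1/(4L)$, and $v_1=-1$ for all other $\theta$. This gives a). ∎

## 4. Piecewise Linear Circuits

With $W=I-M$ and $b=-q$, problem (1) is equivalent to

$$y=(Wy+b)^+ . \tag{3}$$

This form lends itself to the simulation of circuits, as in [Me]. A *ramp circuit* is a sequence of gates, each of which takes the positive part of a rational linear form in the inputs and the earlier gates. Its outputs are such linear forms. It computes a positively homogeneous function, and it can form maxima and minima.

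The next lemma is the sampling device of [D-G-P], in the median form of [F-G-H-S].

**Lemma 4.1.** *Let a Boolean circuit compute a function $f$ from the grid $2^{-\nu}\mathbb Z^4\cap[-5,5]^4$ to $2^{-\nu}\mathbb Z\cap[0,2]$. In polynomial time one can construct a ramp circuit $F$ with the following property. For $\rho>0$ and $u\in[-4,4]^4$, the number $F(\rho,\rho u)/\rho$ lies between the least and greatest values of $f$ at grid points within sup-distance $2^{-\nu}$ of $u$.*

*Proof.* By homogeneity take $\rho=1$, and use this input as the constant 1. Let $\delta=2^{-\nu}/20$. The function $(s^+-(s-\delta)^+)/\delta$ is the indicator of $s>0$ whenever $|s|\ge\delta$. Binary search with this function gives the digits of a number rounded down to the grid, unless the number is within $\delta$ of a grid value. Boolean gates are simulated by $1-s$ and $(s+s'-1)^+$.

Evaluate $f$ in this way at the nine points $u+j2^{-\nu}\mathbf 1/9$, for $0\le j\le8$. Each coordinate spoils at most one evaluation, so at least five are correct. Output the median, using a sorting network. ∎

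All sites of a circulant carry the same circuit, but the field $v$ is not symmetric. Each site will therefore learn its position from $b$. We prepare for this now.

Choose multiples of 25, say $0=s_0<s_1<s_2<\cdots$, so that a sum of three of them (repetitions allowed) determines its summands. Choosing each as small as possible gives $s_c=O(c^5)$, since only $O(c^5)$ values are excluded at the $c$-th step. Assume $n>s_3$. For a residue $z$ modulo $n$, represented in $\{0,\dots,n-1\}$, put $\beta(z)=1+z/n$.

Call $\sigma\in\mathbb R^3$ a *reading for* $(t,\rho)$ if

$$\sigma_i=\min(\rho,\ \beta(t+s_i)/100)\qquad(i=1,2,3),$$

except that one coordinate may instead lie in $[-\rho,0]$.

Put $\rho_1=10^4L$ and $\xi=1/(2\rho_1)$. For $t\in\mathbb Z_n$ define

$$\phi_t(\rho,\theta)=(1+v_1)\,(1-|\theta+v_2-t|)^+,\qquad v=v(\rho/\rho_1,\theta), \tag{4}$$

where $|\cdot|$ is distance from $0$ in $\mathbb R/n\mathbb Z$. Define $\phi_t(\infty,\theta)$ in the same way from the field of Lemma 3.2b).

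**Lemma 4.2.** *There is a ramp circuit $F(\rho,\mu,\sigma)$, constructible in time polynomial in $|\mathcal I|+k$, with the following properties. Let $\rho>0$, $|\mu|\le4\rho$ and $\|\sigma\|_\infty\le\rho$, and put $\theta=t+\mu/\rho$. Then $0\le F\le2\rho$, and:*

*a) If $\sigma$ is a reading for $(t,\rho)$ and $\rho\ge\frac14$, then $|F-\rho\,\phi_t(\rho,\theta)|\le\xi\rho$.*

*b) If $\sigma$ is a reading for $(0,\rho)$, and $\mu=0$ and $\rho\le\rho_1$, then $F\ge\frac32\rho$.*

*c) If $\sigma=0$, then $|F-\rho\,\phi_t(\infty,\theta)|\le\xi\rho$.*

*Proof.* Put $\rho_2=2(nL+1)\rho_1$ and $u^*=\max(u_1,u_2,u_3)$. Apply Lemma 4.1 to the following function of $(u_0,u_1,u_2,u_3)$, rounded to the grid.

1. If $u^*\ge1/10$, return 2.
2. If $u^*\le1/(100\rho_2)$, return $\phi_0(\infty,u_0)$.
3. Otherwise choose $1\le i<j\le3$ with $u_i,u_j\ge u^*/3$, returning 0 if there are none. Find the residue $z$ for which $\beta(z+s_j-s_i)/\beta(z)$ is nearest to $u_j/u_i$. Put $t'=z-s_i$ and $\rho'=\beta(z)/(100u_i)$, and return $\phi_{t'}(\rho',t'+u_0)$.

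With $s=s_j-s_i$, the ratio in rule 3 is $1+s/(n+z)$ for $z<n-s$, and $1-(n-s)/(n+z)$ otherwise. These fractions are distinct, so they differ by at least $1/(4n^2)$. Binary search finds $z$ in time polynomial in $\log n$.

Take $\nu$ to be a sufficiently large multiple of $\lceil\log(nL)\rceil$. Let $\sigma$ be a reading, and let $u$ be within $2^{-\nu}$ of $(\mu,\sigma)/\rho$.

If rule 2 applies, then $\rho\ge\rho_2/2$, so that $\phi_t(\rho,\theta)=\phi_0(\infty,\mu/\rho)$.

If rule 3 applies, then $\rho\le4\rho_2$. The unexceptional coordinates $u_i$ equal $\beta(t+s_i)/(100\rho)$, up to a relative error $O(2^{-\nu}\rho_2)$. They are exactly the coordinates which are at least $u^*/3$. Hence $t'=t$ and $|\rho'-\rho|=O(2^{-\nu}\rho_2^2)$.

In both cases the Lipschitz bound puts the returned value within $\xi$ of $\phi_t(\rho,\theta)$. When $\rho\ge\frac14$ we have $\sigma_i/\rho<0.08$, so rule 1 does not apply, and a) follows. In b) we have $\phi_0(\rho,0)=2$, and rule 1 returns 2 as well. In c) rule 2 always applies. ∎

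## 5. Construction of the Circulant

The plan is to represent a point of the plane by a narrow bump in the vector $y$, with mass $\rho$ and center $\theta$. Circuits near the bump move it along $v$, so a stationary bump is a near-zero of $v$.

We place the gates of the circuit for site $t$ at the coordinates $t+s_c$. The use of such Sidon sets to embed graphs in Cayley graphs goes back to [B-S]. The difficulty here is to exclude unintended solutions. Every coordinate plays every role, each for a different site. Moreover, reflection carries a circulant to its transpose, so the matrix necessarily contains a backward copy of each circuit.

**The linear forms.** Call the elements of $\mathbb Z_n$ *nodes*. There will be *channels* $0,1,\dots,N$, and one more channel $*=N+1$. Write $(t,c)$ for the node $t+s_c$, and put

$$y_{t,c}=y(t+s_c),\qquad a_t=y_{t,0},\qquad \rho^{t}=\sum_{|d|\le4}a_{t+d},\qquad \mu^{t}=\sum_{|d|\le4}d\,a_{t+d}.$$

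Put also $\sigma^t_i=\rho^t-y_{t,i}/100$ for $i=1,2,3$. Each channel $c\le N$ receives a linear form $\ell_{t,c}$, as follows.

| channel $c$ | form $\ell_{t,c}$ |
|---|---|
| $1,2,3$ (sensors) | $100\rho^t$ |
| $4$ (guard) | $\Lambda\big(a_t-\frac1{20}\sum_{d=-8}^{8}a_{t+d}\big)$ |
| $5,\dots,N-3$ | the forms of the gates of $F$, on the input $\Lambda(\rho^t,\mu^t,\sigma^t)$ |
| $N-2$ | $2\Lambda\rho^t$ minus the output form of that circuit |
| $N-1$ | $2\Lambda\rho^t-y_{t,N-2}$ |
| $N$ | $y_{t,N-1}/\Lambda$ |
| $0$ | $y_{t,N}$ |

If channels $5,\dots,N-1$ are evaluated exactly and $0\le F\le2\rho^t$, then $y_{t,N-1}/\Lambda=F(\rho^t,\mu^t,\sigma^t)$. Adding numbers of modulus at most 2 to these forms changes $y_{t,N-1}$ by an amount bounded independently of $\Lambda$, and the bound has polynomially many digits. Choose $\Lambda\ge10^4$ so that the change in $y_{t,N-1}/\Lambda$ is at most $\frac14$.

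Say that $c'\to c$ is a *link* if channel $c'$ occurs in $\ell_{t,c}$. Every link other than $N\to0$ increases the channel number, and $0\to N$ is not a link. So the links have no cycles of length 1 or 2.

The number $N$ is polynomial in $|\mathcal I|+k$. We can therefore choose $k$ so that $n=p^k$ is polynomial in $|\mathcal I|$ and $n>10p(s_*+8)$. The choice of the $s_c$ then gives:

(U) If two sums of three $s_c$'s differ modulo $n$ by $d$, with $|d|\le24$, then $d=0$ and the sums have the same summands.

**The matrix.** Call the residue $s_c-s_{c'}+d$ an *allowed offset* if $|d|\le R(c,c')$, where

$$R(c,c')=\begin{cases}4&\text{if } c'=0,\ 1\le c\le N,\ c\ne4,\\ 2&\text{if } c'=4,\ c=0,\\ -1&\text{if } c=*,\ c'\ne *,\\ 8&\text{otherwise.}\end{cases}$$

All other residues are *forbidden*. In particular, $s_*$ is forbidden.

For $c,c'\le N$, give this allowed offset the weight $w$ equal to the coefficient of $y_{t-d,c'}$ in $\ell_{t,c}$. This is unambiguous by (U), the weight being zero when $c=c'$. Let $C$ be the sum of the positive weights so far, and put

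$$\kappa=(2C)^{-N},\qquad C_*=\frac{2C+2}{\kappa},\qquad K=\frac{C+C_*+2}{\kappa},\qquad \eta=\frac{\kappa}{4(C+C_*)}.$$

Put $w(-s_*)=C_*$. This weight is what will disable the backward circuits. Give the remaining allowed offsets weight $0$, and every forbidden offset weight $-K$. Define $W_{zz'}=w(z-z')$ and $M=I-W$.

Finally, let $S=\{s_0\}\cup\{s_4,\dots,s_N\}$. Define $b=-q$ by

$$b(0)=\eta,\qquad b(z)=0\ \text{ for } z\in S\setminus\{0\},\qquad b(z)=-\beta(z)\ \text{ for } z\notin S.$$

All these data are computed in polynomial time.

**The solutions.** For the rest of the section suppose that

$$y=(Wy+\tau b)^+,\qquad \tau\in\{0,1\},\qquad (y,\tau)\ne0. \tag{5}$$

Put $Y=\max_z y(z)$. A node is *active* if $y(z)>0$, and *large* if $y(z)\ge\kappa Y$. Say that $y$ is *aligned at* $t^*$ if every active node is $(t,c)$ for some $c\le N$ and $|t-t^*|\le8$. In that case (U) shows that all nodes of this form satisfy

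$$y_{t,c}\le\big(\ell_{t,c}+\tau b(t+s_c)\big)^+ . \tag{6}$$

Equality holds if $(t,c)$ is *unobstructed*, by which we mean that every active $(t',c')$ has $|t-t'|\le R(c,c')$.

**Lemma 5.1.** *Let $\tau=1$. Then $y$ cannot be aligned at $0$ with $a_0\le\rho_1$ and $a_t=0$ for $0<|t|\le8$. Consequently $Y\ge2\eta/\kappa$.*

*Proof.* Suppose $y$ has this form. By (6), the guards at the sites $0<|t|\le8$ are inactive. So all nodes $(0,c)$ with $c\le N$ are unobstructed. The sensors make $\sigma^0$ a reading for $(0,a_0)$, and $b$ vanishes on channels $4,\dots,N$ of this site. Lemma 4.2b) gives

$$a_0=\eta+F\ge\eta+\tfrac32a_0 .$$

This also holds when $a_0=0$, since all inputs of $F$ then vanish. It is impossible.

If $Y<2\eta/\kappa$, then $(C+C_*)Y<1$, so all nodes outside $S$ are inactive. This is a case of the form just excluded. ∎

Thus $Y>0$ and $\tau\eta\le\kappa Y/2$ for either value of $\tau$. It follows that

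$$z-z'\ \text{ is allowed whenever $z$ is active and $z'$ is large.} \tag{7}$$

Otherwise the coordinate $z$ of $Wy+\tau b$ would be at most $(C+C_*+1)Y-K\kappa Y<0$.

**Lemma 5.2.** *The vector $y$ is aligned at a large node $t^*$, with $a_{t^*}\ge a_t$ for $|t-t^*|\le8$.*

*Proof.* Choose $z_0$ with $y(z_0)=Y$. We construct nodes $z_1,\dots,z_N$ with $y(z_j)\ge(2C)^{-j}Y$. Since $z_j$ is large, (7) shows that $z_j+s_*$ is inactive, so the weight $C_*$ contributes nothing at $z_j$. Also $\tau b(z_j)\le y(z_j)/2$. Hence there is a node $z_{j+1}$ with $y(z_{j+1})\ge y(z_j)/(2C)$, such that the offset $z_j-z_{j+1}$ has a positive weight coming from a link. All the $z_j$ are large.

Give the allowed offset $s_c-s_{c'}+d$ the *label* $e_c-e_{c'}\in\mathbb Z^{N+2}$. By (U), labels are well defined. Also, if one allowed offset is the sum of two others, its label is the sum of theirs. For active $z$, let $\lambda(z)$ be the label of $z-z_0$. By (7), $\lambda(z)-\lambda(z')$ is the label of $z-z'$ whenever $z'$ is large.

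The vectors $\lambda(z_0),\lambda(z_1),\lambda(z_2)$ are distinct, because the links have no cycles of length 1 or 2. Their differences all have the form $e_c-e_{c'}$. So there are a vector $g$, distinct channels $c_0,c_1,c_2$, and one common sign, such that

$$\lambda(z_i)=g\pm e_{c_i}\qquad(i=0,1,2).$$

The triple determines the sign. It is $+$ if $\lambda(z_1)-\lambda(z_0)$ and $\lambda(z_2)-\lambda(z_0)$ share their negative coordinate, and $-$ if they share their positive one.

Let $z$ be any active node, and put $h=\pm(\lambda(z)-g)$, with the same sign. This integer vector has coordinate sum 1, and $\|h-e_{c_i}\|_1\le2$ for $i=0,1,2$. If $h$ had a negative coordinate, these inequalities would force $\|h\|_1=3$ and $h_{c_i}>0$ for all three $i$, which is impossible. So $h=e_c$ for some $c$, which we call the channel of $z$.

The channels of $z_0,\dots,z_N$ follow links, all in the same direction. There are $N+1$ of them, so one of these nodes, say $z'$, has channel $0$.

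*Suppose the sign is $-$.* Then every active node has the form $z'-s_c+d$ with $|d|\le8$. The offset from such a node to $z'-s_*$ is $s_c-s_*-d$, which is allowed and has non-negative weight. From $z'$ itself the weight is $C_*$. Therefore

$$y(z'-s_*)\ge C_*\kappa Y-2\tau=(2C+2)Y-2\tau .$$

Three nodes of $S$ would give the sign $+$, so one of $z_0,z_1,z_2$ lies outside $S$. That node is active, and its value is at most $CY-\tau$. Hence $CY\ge\tau$. It follows that $y(z'-s_*)\ge2Y$, which is absurd.

*So the sign is $+$.* Let $t^*$ be an active node of channel $0$ with the greatest value. It is large. By (7), every active node is $t^*+s_c+d$ with $|d|\le R(c,0)$, and this excludes $c=*$. ∎

**Proposition 5.3.** *Equation (5) forces $\tau=1$, and a loose token can be found from $y$ in polynomial time.*

*Proof.* Take $t^*$ from Lemma 5.2. We consider only sites within 8 of $t^*$, and let $\rho$ be the sum of their $a_t$.

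If $t\ne0$, then by (U) at least one of the nodes $(t,0)$ and $(t,N)$ lies outside $S$. So (6) gives

$$a_t\le\big(y_{t,N-1}/\Lambda+\eta-1\big)^+\qquad(\tau=1,\ t\ne0). \tag{8}$$

*Step 1: if $\tau=1$, then $\rho>\frac14$.* By (6), $y_{t,N-1}/\Lambda\le2\rho+\eta$. If $\rho\le\frac14$, then (8) gives $a_t=0$ for $t\ne0$. Thus $t^*=0$, contrary to Lemma 5.1.

*Step 2: the bump is narrow, and its circuits work.* The guard $(t^*,4)$ is unobstructed, and $a_{t^*}\ge\rho/17$. Hence

$$y_{t^*,4}\ge\tfrac3{20}\Lambda a_{t^*}-2\tau\ge a_{t^*}.$$

So this guard is large. By (7), $a_t=0$ outside $T=\{t:|t-t^*|\le2\}$, and therefore $a_{t^*}\ge\rho/5$. Now (6) shows that

$$a_t>\rho/200\quad\text{at every site with an active guard.} \tag{9}$$

Thus the active nodes of channels 0 and 4 have their sites in $T$. By (7), the other active nodes have sites within 4 of $t^*$. It follows that $(t,c)$ is unobstructed for $t\in T$ and $1\le c\le N$.

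For $t\in T$ we have $\rho^t=\rho$, and $\theta=t+\mu^t/\rho$ is the center of mass of the bump, independent of $t$. By (U), at most one sensor of a site lies in $S$. So $\sigma^t$ is a reading for $(t,\rho)$ if $\tau=1$, while $\sigma^t=0$ if $\tau=0$.

Put $\Phi_t=\rho\,\phi_t(\rho,\theta)$ if $\tau=1$, and $\Phi_t=\rho\,\phi_t(\infty,\theta)$ if $\tau=0$. Lemma 4.2 and the choice of $\Lambda$ give

$$|y_{t,N-1}/\Lambda-\Phi_t|\le\xi\rho+\tau/4\qquad(t\in T). \tag{10}$$

*Step 3: if $\tau=1$, then $\rho>\rho_1$.* Otherwise Lemma 3.2a) gives $\Phi_t=0$ for $t\ne0$, and the right side of (10) is at most $\frac34$. Then (8) gives $a_t=0$ for $t\ne0$, again contrary to Lemma 5.1.

*Step 4: the field nearly vanishes.* Put $E=\xi\rho+5\tau$. By Step 3, $E\le6\rho/\rho_1$. From (10), and (6) for channels $N$ and $0$, we get $a_t\le\Phi_t+E$ for $t\in T$. If $(t,0)$ is unobstructed, we get $|a_t-\Phi_t|\le E$.

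By (4), $\Phi$ is supported on one site or on two adjacent sites. Since $E<\rho/200$, its support contains $t^*$, and by (9) it contains every site with an active guard. So the support lies in $T$, and $(t,0)$ is unobstructed for $t$ in the support. At the other sites of $T$ we have $0\le a_t\le E$. Hence $|a_t-\Phi_t|\le E$ throughout $T$.

Now compare masses and first moments:

$$\sum_T a_t=\rho,\qquad \sum_T\Phi_t=\rho(1+v_1),$$

$$\sum_T(t-\theta)a_t=0,\qquad \sum_T(t-\theta)\Phi_t=\rho(1+v_1)v_2 .$$

We obtain $|v_1|\le5E/\rho\le0.003/L$ and $(1+v_1)|v_2|\le20E/\rho\le0.012/L$. Therefore $\|v\|_\infty<1/(16L)$.

If $\tau=0$, this contradicts Lemma 3.2b). So $\tau=1$, and by Lemma 3.2c) the integer nearest to $L\theta$ is a loose token. To find it, try each of the $n$ possible sets $T$. ∎

*Proof of Theorems 1.2 and 1.3a).* Only hardness remains. By Proposition 5.3, $M$ is an $R_0$-matrix, and every solution of (1) yields a loose token. By Lemma 3.1, this yields a solution of $\mathcal I$.

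Each coset of the subgroup of order $p$ in $\mathbb Z_n$ contains at most one allowed offset. So the entries of a row of $M$, summed over any such coset, give at least $K-C-C_*>0$. In particular, the row sum is positive. This proves Theorem 1.2.

If $m$ is a fixed power of $p$, take $n\ge m$. Then $M$ is $m$-circulant, and each entry of its block sum is a sum over a union of these cosets. So the block sum is a positive matrix, and $M\in\mathcal C_m$. ∎

## 6. Orders Which Are Not Prime Powers

Let $G$ be cyclic of order $m$, written multiplicatively, and suppose that two distinct primes $p,p'$ divide $m$. Let $V$ be the sum of two copies of $\{u\in\mathbb R^G:\sum_g u_g=0\}$. Then $\sum_{g\in G}g$ acts as zero on $V$. The first paragraph of the next proof is a classical construction (see [C-F]).

**Lemma 6.1.** *There is a ramp circuit $H:V\times[0,\infty)\to V$ which vanishes only at $(0,0)$, and satisfies $H(gu,0)=gH(u,0)$ for all $g\in G$.*

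*Proof.* Let a generator of $G$ act on $\mathbb C^2$ by $(e^{2\pi i/p},e^{2\pi i/p'})$. Choose positive integers $a,a'$ with

$$a\equiv1,\ a'\equiv0\pmod p,\qquad a\equiv0,\ a'\equiv1\pmod{p'}.$$

After normalization, $(z_1,z_2)\mapsto(z_1^a,z_2^{a'})$ is an equivariant self-map of $S^3$. Its degree $aa'$ is divisible by $pp'$. The action factors through a group of order $pp'$, which preserves orientation and has a free orbit. By altering the map on a small ball and its translates, we can change the degree by any multiple of $pp'$. So we can make it zero.

As a real representation, $\mathbb C^2$ is a summand of $V$. Joining with an identity map gives an equivariant self-map of degree zero of the unit sphere of $V$. By Hopf's theorem it extends, without zeros, over the unit hemisphere of $V\times[0,\infty)$.

By the lattice form of the Stone–Weierstrass theorem, ramp circuits approximate this extension uniformly. Take a close approximation $H_0$, and put

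$$H(u,\omega)=H_0(u,\omega)-H_0(u,0)+\frac1m\sum_g g^{-1}H_0(gu,0).$$

This is still a close approximation, so it has no zeros on the hemisphere. It is equivariant for $\omega=0$. ∎

*Proof of Theorem 1.3b).* Solvability of (1) is in NP: guess the support of $y$ and solve a linear program. For hardness we reduce from PARTITION, which asks whether $\sum\pm c_i=0$ for some choice of signs, given integers $c_1,\dots,c_r$. The circuit $H$ depends only on $m$.

Fix a rational vector $e\in V$ and a rational linear form $\ell$ with $\ell(e)=1$. Take unknowns $U=(u,u_1,\dots,u_r)\in V^{r+1}$, and parameters $t_g\ge0$ for $g\in G$. Let $\zeta_{g,i}$ be the point of $[-t_g,t_g]$ nearest to $\ell(g^{-1}u_i)$, and put

$$\omega_g=\Big|\sum_i c_i\zeta_{g,i}\Big|+\sum_i\big(t_g-|\zeta_{g,i}|\big).$$

Consider the system

$$u_i=\sum_g\zeta_{g,i}\,ge,\qquad u=u-\sum_g g\Big[H(g^{-1}u,\omega_g)-\big(1-\tfrac1m\big)H(g^{-1}u,0)\Big]. \tag{11}$$

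If all $t_g=0$, it says that $u_i=0$ and $H(u,0)=0$, so $U=0$.

Now let $t_1=1$, and $t_g=0$ for $g\ne1$. The first equations say that $u_i=\zeta_ie$ for arbitrary $\zeta_i\in[-1,1]$. The last says that $H(u,\omega_1)=0$, that is, $u=0$ and $\omega_1=0$. So (11) is solvable exactly when the PARTITION instance is.

System (11) has the form $U=\sum_g g\,\Gamma(g^{-1}U,t_g)$, for a single ramp circuit $\Gamma$ of polynomial size. Let $y_g$ be the vector of gate values in the $g$-th copy of $\Gamma$, with $t_g$ as its first entry. By writing each input as a difference of two gates, we may assume that the output is $Ay_g$ for a linear map $A$. The gate equations are

$$y_g=(Dy_g+Bg^{-1}U+t_ge_1)^+,$$

where $D$ is strictly lower triangular and the first row of $B$ is zero.

Substituting $U=\sum_h hAy_h$ gives an equation (3), whose matrix has blocks

$$W_{gh}=\delta_{gh}D+Bg^{-1}hA.$$

Thus $M=I-W$ is $m$-circulant, with block sum $I-D$. This block sum is strictly semimonotone, as one sees from the first non-zero coordinate of a vector. The case in which all $t_g=0$ shows that $M$ is an $R_0$-matrix. So $M\in\mathcal C_m$, and the other case completes the reduction. ∎

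## 7. Remarks on Algorithms

Howe pointed out that a path started over a known value may return to that value without ever reaching $q$. Proposition 2.3 shows how symmetry repairs this. For $p=2$ the rule is simple. Start from the trivial solution over $\mathbf 1$, and pivot as in Lemke's method. Whenever the path returns to $\mathbf 1$, pass to the shifted solution with which the current one is paired, and continue. The graph has degrees at most 2 and we start at an end, so the process must arrive over $q$. For odd $p$ one explores the connected component of the trivial solution. Neither procedure depends on the size of the degree.

Each of these jumps joins two solutions of the same index, and so reverses the orientation of the path. Theorem 1.2 shows that this feature is essential. Unless PPA-$p$ = PPAD, there is no polynomial-time reduction from circulant problems of order $p^k$ to any problem in PPAD. This rules out, under that assumption, every reformulation as a bimatrix game or as a Lemke path with a guaranteed outcome. The last paragraph of Section 5 shows that one reflection is already enough: solving (1) is PPA-complete for the $R_0$-matrices

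$$\begin{bmatrix}A&B\\B&A\end{bmatrix},\qquad A+B\ \text{ entrywise positive.}$$

The following questions remain open here.

1. For which orders $n$ is every circulant $R_0$-matrix with positive row sum a Q-matrix? The counterexamples of Section 6 are block matrices only.

2. Does Theorem 1.2 remain true when the entries of $M$ and $q$ are integers bounded by a polynomial in $n$?

3. What is the complexity of the problem when the circulant $M$ is also equal to its transpose?

## REFERENCES

[A-V] I. Adler and S. Verma, Direct Reduction of PPAD Linear Complementarity Problems to Bimatrix Games, manuscript, University of California, Berkeley.

[B-S] L. Babai and V. T. Sós, Sidon Sets in Groups and Induced Subgraphs of Cayley Graphs, European J. Combin. 6 (1985), pp. 101-114.

[C-F] P. E. Conner and E. E. Floyd, On the Construction of Periodic Maps without Fixed Points, Proc. Amer. Math. Soc. 10 (1959), pp. 354-360.

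[C-P-S] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[D-G-P] C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou, The Complexity of Computing a Nash Equilibrium, SIAM J. Comput. 39 (2009), pp. 195-259.

[E-S] B. C. Eaves and H. Scarf, The Solution of Systems of Piecewise Linear Equations, Math. Oper. Res. 1 (1976), pp. 1-27.

[F-G-H-S] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The Complexity of Gradient Descent: CLS = PPAD ∩ PLS, J. ACM 70 (2023).

[F-G] A. Filos-Ratsikas and P. W. Goldberg, Consensus Halving is PPA-Complete, Proc. STOC 2018.

[F-H-S-Z] A. Filos-Ratsikas, A. Hollender, K. Sotiraki and M. Zampetakis, A Topological Characterization of Modulo-p Arguments and Implications for Necklace Splitting, Proc. SODA 2021; arXiv:2003.11974.

[G-K-S-Z] M. Göös, P. Kamath, K. Sotiraki and M. Zampetakis, On the Complexity of Modulo-q Arguments and the Chevalley–Warning Theorem, Proc. CCC 2020.

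[Ho] A. Hollender, The Classes PPA-k: Existence from Arguments Modulo k, Theoret. Comput. Sci. 885 (2021), pp. 15-29.

[H] R. Howe, Linear Complementarity and the Degree of Mappings, Cowles Foundation Discussion Paper No. 542, April 1980.

[K-P-P-Y] A. Kontogiannis, I. Panageas, V. Pollatos and J. Yan, Finding a Positive Index Nash Equilibrium is PPADS-Complete, arXiv:2609.23879, 2026.

[Me] R. Mehta, Constant Rank Two-Player Games are PPAD-hard, SIAM J. Comput. 47 (2018), pp. 1858-1887.

[Mo] W. D. Morris, Jr., On the Maximum Degree of an LCP Map, Math. Oper. Res. 15 (1990), pp. 423-429.

[P] C. H. Papadimitriou, On the Complexity of the Parity Argument and Other Inefficient Proofs of Existence, J. Comput. System Sci. 48 (1994), pp. 498-532.

[T] M. J. Todd, Orientation in Complementary Pivot Algorithms, Math. Oper. Res. 1 (1976), pp. 54-66.
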